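\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The onset of superadditivity for quantum pyramids and a tight entropy inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C_n$ be the information obtainable from $n$ letters of a pure-state alphabet when both the prior on words and the joint measurement are optimized. We ask for the least block length $n^*$ at which $C_n>nC_1$. For two distinct nonorthogonal states, and for quantum pyramids (equiangular states) in an explicit range of overlaps, we bound $n^*$ from both sides in closed form. This gives the exact value of $C_n$ for all $n$ up to the lower bound. For a pyramid with a fixed number $m$ of edges and overlap $\xi\to0$ we prove that
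\[
n^*\sim\frac{2\gamma_m}{m\,\xi^2\ln(1/|\xi|)},
\]
where $\gamma_m$ is the best constant in a new entropy inequality. On this scale the gain $C_n-nC_1$ converges to a mean-field free energy, which for $m=2$ is that of the Curie--Weiss model. Among nearly orthogonal alphabets of $m$ pure states with a given $C_1$, pyramids have asymptotically the latest onset.
\end{abstract}

\section{Introduction}

A joint measurement of $n$ quantum signals can yield more information than separate measurements, even though the signals are in a product state. Let $C_n$ be the largest Shannon information obtainable from $n$ letters of a given alphabet. This sequence can be strictly superadditive \cite{h79}, and $C_n/n$ tends to the classical capacity $C$ of the channel \cite{h98}.

Holevo and Utkin \cite{hu} reduced the accessible information of the \textit{quantum pyramids} of Englert and \v{R}eh\'a\v{c}ek \cite{eng} to tight entropy inequalities, and the remaining cases of these were proved in \cite{zhang,aru}. In remark 3 of \cite{hu} they compare the accessible information with $C$, that is, $n=1$ with $n=\infty$. Here we ask how many signals must be measured together before \textit{any} advantage appears:
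\[
n^*=\min\{n:\ C_n>nC_1\}.
\]

Earlier work gives lower bounds for $C_n$. Sasaki, Kato, Izutsu and Hirota \cite{sas} showed that product priors give no gain, and obtained a gain for two states from the even-weight code. Buck, van Enk and Fuchs \cite{buck} found numerically that $C_2>2C_1$ when the angle between two states is below about $19^\circ$. Chung, Guha and Zheng \cite{cgz} bounded the speed at which $C_n/n$ approaches $C$. The papers \cite{buck,guha,cgz} all note that $C_n$ itself is unknown or hard to compute for $n\ge2$, and we know of no earlier evaluation of it for a pair of distinct nonorthogonal pure states. Related phenomena for other quantities, the coherent and the private information, were recently established in \cite{low}.

In section \ref{crit} we bound $C_n$ by a one-letter expression. This turns the equality $C_n=nC_1$ into a question about the dependence of the accessible information on the prior. Section \ref{two} treats two pure states. For instance, for the coherent states $|\pm1\rangle$ no joint measurement of $20$ pulses helps, while one of $32$ pulses does.

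Section \ref{multi} contains the main results. Subsection \ref{ineq} states a tight upper bound for the Shannon entropy, with a constant $\gamma_m$ that decreases from $\gamma_2=1$ to $0.896\ldots$ In subsection \ref{pyr} we combine the inequalities of \cite{hu} with a perturbation of the square-root measurement to bound $n^*$ explicitly for pyramids that are close enough to orthogonal. In subsection \ref{near} we fix $m$ and let the overlaps tend to zero. There we find the asymptotics of $n^*$ and of $C_n$ for pyramids, and two-sided bounds for arbitrary pure states. The longer proofs are collected in section \ref{proofs}.

\section{Block capacities: a criterion for additivity}\label{crit}

All logarithms are natural. Let $\psi_1,\dots,\psi_m$, $m\ge2$, be unit vectors with Gram matrix $G_{jk}=\langle\psi_j|\psi_k\rangle$. We write $A(\pi)$ for their accessible information under a prior $\pi$, $U$ for the uniform prior, and $D$ for the relative entropy. A word $x=(x_1,\dots,x_n)$ is sent as $\Psi_x=\psi_{x_1}\otimes\dots\otimes\psi_{x_n}$, and
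\[
C_n=\max_{P,\mathcal M}I(X;Y),
\]
where $P$ is the distribution of the word $X$ and $Y$ is the outcome of an observable $\mathcal M$ on the whole block. Since $C_{n+1}\ge C_n+C_1$, we have $C_n=nC_1$ for $n<n^*$ and $C_n>nC_1$ for $n\ge n^*$.

The least equivocation for one letter is
\[
Q(\pi)=H(\pi)-A(\pi)=\min_{\mathcal M}H(X|Y).
\]
It is concave in $\pi$, being a minimum of concave functions. We use its standard description by the dual ensemble, see \cite[section 2]{hu}:
\begin{equation}\label{roof}
Q(\pi)=\hat H(\rho_\pi),\qquad(\rho_\pi)_{jk}=\sqrt{\pi_j\pi_k}\,G_{jk}.
\end{equation}
Here $\hat H(\rho)$ is the minimum of $\sum_yq_yH(|z_y|^2)$ over decompositions $\rho=\sum_yq_y|z_y\rangle\langle z_y|$ into unit vectors of $\mathbb C^m$, and $H(|z|^2)=-\sum_j|z_j|^2\ln|z_j|^2$. Indeed, it suffices to consider rank-one observables $\{|\varphi_y\rangle\langle\varphi_y|\}$, and these correspond to decompositions through $\sqrt{q_y}\,z_{y,j}=\sqrt{\pi_j}\langle\psi_j|\varphi_y\rangle$. The function $\hat H$ is convex.

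\begin{Th}\label{th1}
For every strictly positive prior $\sigma$ and every $n$,
\begin{equation}\label{single}
C_n\le\max_\pi\bigl[nA(\pi)+(n-1)D(\pi\|\sigma)\bigr].
\end{equation}
In particular, $C_n=nC_1=nA(U)$ provided that
\begin{equation}\label{cond}
n\,[Q(U)-Q(\pi)]\le D(\pi\|U)\quad\text{for all }\pi.
\end{equation}
\end{Th}

\begin{proof}
Let $X_{\setminus i}$ be the word without its $i$-th letter, and let $\pi^i$ be the (random) conditional distribution of $X_i$ given $X_{\setminus i}$. Once $X_{\setminus i}$ is known, the other factors are in a known state, so $\mathcal M$ induces an observable on the $i$-th factor. The chain rule, used as in Han's inequality \cite{han}, gives
\[
H(X|Y)\ge\sum_iH(X_i|X_{\setminus i},Y)\ge\sum_i\E\,Q(\pi^i).
\]
Also
\[
H(X)=\sum_i\E\bigl[H(\pi^i)+D(\pi^i\|\sigma)\bigr]-D(P\|\sigma^{\otimes n}),
\]
and $D(P\|\sigma^{\otimes n})\ge\E\,D(\pi^i\|\sigma)$ for each $i$. Averaging the last inequality over $i$, we obtain
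\[
I(X;Y)\le\sum_i\E\Bigl[A(\pi^i)+\frac{n-1}{n}D(\pi^i\|\sigma)\Bigr],
\]
which proves (\ref{single}). For $\sigma=U$ the bracket in (\ref{single}) equals $n\ln m-nQ(\pi)-D(\pi\|U)$, whence the second statement.
\end{proof}

\section{Example: two pure states}\label{two}

Let $|\langle\psi_1|\psi_2\rangle|=\xi\in(0,1)$, and put $t=\sqrt{1-\xi^2}$, $\tau=\operatorname{artanh}t$. With $h$ the binary entropy, define
\[
F(\xi)=h\Bigl(\frac{1+\sqrt{1-\xi^2}}2\Bigr).
\]

\begin{prop}\label{binary}
For two pure states with overlap $\xi\in(0,1)$:
\begin{description}
\item[(i)] $C_n=nC_1=n[\ln2-F(\xi)]$ if $\displaystyle n\le\frac{t}{\xi^2\tau}$;
\item[(ii)] $C_n>nC_1$ if $\displaystyle n>\frac{t^3}{\xi^2(\tau-t)}$.
\end{description}
\end{prop}

Both bounds are equivalent to $1/(\xi^2\ln(1/\xi))$ as $\xi\to0$. The first one gives $C_2=2C_1$ for all $\xi\le3/5$. For the coherent states $|\pm\sqrt N\rangle$ we have $\xi=e^{-2N}$, so $21\le n^*\le32$ for $N=1$ and $636\le n^*\le807$ for $N=2$.

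\begin{proof}
We have $\xi=1/\cosh\tau$ and $F'(\xi)=\tau/\sinh\tau$. Hence $F$ is increasing and convex, and $F'(1)=1$. For a unit vector $z\in\mathbb C^2$ one has $H(|z|^2)=F(2|z_1z_2|)$. Put $s=2\sqrt{\pi_1\pi_2}$. By (\ref{roof}) and Jensen's inequality, $Q(\pi)\ge F(\xi s)$, and the symmetric measurement gives equality at $\pi=U$. (This is one half of Levitin's formula \cite{lev}.) Moreover, $D(\pi\|U)=F(1)-F(s)$.

Let $\varphi(u)=\ln F'(e^{-u})$ for $u\ge0$. With $u=\ln\cosh\tau$ and $v=2\tau$,
\[
\varphi'(u)=-1+\frac{2(\sinh v-v)}{v(\cosh v-1)}.
\]
The ratio of the coefficients of $v^{2k+1}$ in the numerator and the denominator is $2/(2k+1)$. It decreases in $k$, so the fraction decreases in $v$. Thus $\varphi$ is concave with $\varphi(0)=0$, hence subadditive. This means that $F'(\xi r)\le F'(\xi)F'(r)$ for $0<r\le1$. Therefore
\[
Q(U)-Q(\pi)\le\int_s^1\xi F'(\xi r)\,dr\le\xi F'(\xi)\,[F(1)-F(s)]=\frac{\xi^2\tau}{t}\,D(\pi\|U),
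\]
and (i) follows from (\ref{cond}). Since $t/(\xi^2\tau)=\sinh2\tau/(2\tau)\ge1$, this includes the value of $C_1$.

Part (ii) is then the case $m=2$ of theorem \ref{th3}(ii) below, in which $\alpha=\xi(\tau-t)$ and $\beta=4t(\tau-t)$.
\end{proof}

\section{Multidimensional case}\label{multi}

\subsection{An upper bound for the Shannon entropy: formulation and discussion}\label{ineq}

For $x,y\ge0$ let $\Delta(x,y)=(x-y)^2/(x+y)$. Here and below, fractions $0/0$ are read as $0$. Put
\[
T(\pi)=\frac1m\sum_{j<k}\Delta(\pi_j,\pi_k).
\]

\begin{Th}\label{th2}
For $m\ge2$ and every probability distribution $\pi$ on $m$ points,
\begin{equation}\label{main}
\ln m-H(\pi)\ge\gamma_m\,T(\pi),
\end{equation}
where $\gamma_m=\inf_{0\le r<1}g_m(r)$ and
\[
g_m(r)=\frac{m(1+r)}{(m-1)(1-r)^2}\Bigl[r\ln r-(m-1+r)\ln\frac{m-1+r}{m}\Bigr].
\]
The constant is the best possible, and $1=\gamma_2>\gamma_3>\gamma_4>\dots$ For $m\ge3$ equality holds at a distribution proportional to $(1,\dots,1,r)$ with $r<1$.
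\end{Th}

Numerically, $\gamma_3\approx0.983$, $\gamma_4\approx0.965$, $\gamma_{10}\approx0.925$, and
\[
\lim_{m\to\infty}\gamma_m=\inf_{0\le r<1}\frac{(1+r)(r\ln r-r+1)}{(1-r)^2}\approx0.896.
\]
The limit is the constant obtained by comparing, term by term, the relative entropy with the triangular discrimination; see \cite{top} for inequalities of that type. For $m=2$, (\ref{main}) is Pinsker's inequality.

The bound goes in the direction opposite to the log-Sobolev type inequalities of \cite{hu}, but it shows the same dichotomy. For $m=2$ the constant is determined by a neighborhood of $U$. For $m\ge3$ it is determined by a nonuniform distribution with one exceptional coordinate.

\subsection{Quantum pyramids: explicit bounds}\label{pyr}

Let $\{e_j\}$ be an orthonormal basis. The edges of the pyramid are
\[
\psi_j=ae_j+b\sum_{k\ne j}e_k,\qquad a>0,\quad b\ne0,\quad a^2+(m-1)b^2=1.
\]
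Put $c_+=a+(m-1)b$ and $c_-=a-b$. The common overlap is $\xi=b(c_++c_-)$, and $c_+^2=1+(m-1)\xi$, $c_-^2=1-\xi$. Further, let
\[
t=a^2-b^2,\qquad v=\ln\frac{a^2}{b^2},\qquad\mu_0=\frac{abv}{c_+c_-},\qquad H_0=-a^2\ln a^2-(m-1)b^2\ln b^2.
\]
The square-root measurement, in the basis $\{e_j\}$, gives the information $I_0=\ln m-H_0$ under the uniform prior.

We assume that $a^2>(m-1)/m$. If $b<0$ and $m\le6$, we assume in addition that $m\ge3$ and $a^2\ge p(m)$, where $p(m)<0.873$ is the threshold found in \cite{hu}. In this range $c_\pm>0$, and for all unit vectors $z\in\mathbb C^m$
\begin{equation}\label{HU}
H(|z|^2)\ge H_0+\mu_0\Bigl(\Bigl|\sum_jz_j\Bigr|^2-c_+^2\Bigr).
\end{equation}
For $b>0$ this is \cite[theorem 2]{hu}. For $b<0$ it was formulated in \cite[theorem 3]{hu}, and the proof was completed in \cite[theorem 3]{aru}. We use (\ref{HU}) only in part (i) of the next theorem.

\begin{Th}\label{th3}
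Under these assumptions:
\begin{description}
\item[(i)] $C_n=nI_0$ if $n\le1/(m\xi\mu_0)$;
\item[(ii)] $C_n>nI_0$ if $2nm\alpha^2>t^2\beta$, where
\[
\alpha=abv-\xi t,\qquad\beta=c_-(2a+mb)v-2c_-^2(2+m\xi).
\]
\end{description}
In particular, if $m\xi\mu_0\le1$, then $C_1=I_0$, and (i), (ii) bound $n^*$ from below and from above.
\end{Th}

\begin{proof}[Proof of (i)]
Both $\xi$ and $\mu_0$ have the sign of $b$. Let $B=\sum_j\sqrt{\pi_j/m}$. The entries of $\rho_\pi$ sum to $1+\xi(mB^2-1)$, so averaging (\ref{HU}) over a decomposition of $\rho_\pi$ gives
\[
Q(\pi)\ge H_0-m\xi\mu_0(1-B^2).
\]
In particular $Q(U)=H_0$. By Jensen's inequality, $1-B^2\le-2\ln B\le D(\pi\|U)$, and (\ref{cond}) applies.
\end{proof}

Part (ii) is proved in subsection \ref{pf3}. As $\xi\to0$ with $m$ fixed, the two bounds are equivalent to $1/(2\ell)$ and $1/\ell$, where $\ell=\frac m2\xi^2\ln(1/|\xi|)$. We now locate $n^*$ between them.

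\subsection{Nearly orthogonal states}\label{near}

Fix $m$ and consider an arbitrary pure-state alphabet with small $\eps=\max_{j\ne k}|G_{jk}|>0$. Put
\[
L=\ln\eps^{-2},\qquad w_{jk}=\tfrac14L\,|G_{jk}|^2.
\]
Consider the quadratic form $\sum_{j<k}w_{jk}(f_j-f_k)^2$ on the hyperplane $\sum_jf_j=0$ of $\mathbb R^m$. Let $\ell$ be its largest eigenvalue, and let
\[
\bar\ell=\frac2{m-1}\sum_{j<k}w_{jk}
\]
be the mean of its eigenvalues. Both are of exact order $\eps^2L$, and $\bar\ell\le\ell\le(m-1)\bar\ell$. If all $|G_{jk}|$, $j\ne k$, are equal, as for a pyramid, then $\ell=\bar\ell=m\eps^2L/4$.

For $\lambda\ge0$ define
\[
\Phi_m(\lambda)=\max_\pi\bigl[\lambda T(\pi)-D(\pi\|U)\bigr].
\]
By theorem \ref{th2}, $\Phi_m(\lambda)=0$ for $\lambda\le\gamma_m$ and $\Phi_m(\lambda)>0$ for $\lambda>\gamma_m$.

In what follows, the constants in $O(\cdot)$ depend only on $m$. The symbol $o(1)$ refers to $\eps\to0$, uniformly over alphabets.

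\begin{Th}\label{th4}
For fixed $m$ and $\eps\to0$ we have $\ln m-C_1=\frac{m-1}m\bar\ell+O(\eps^2)$, and the following hold.
\begin{description}
\item[(i)] $\displaystyle\frac{\gamma_m-o(1)}{\ell}\le n^*\le\frac{\gamma_m+o(1)}{\bar\ell}$.
\item[(ii)] If $n\ell$ stays bounded, then
\[
\Phi_m(n\bar\ell)-o(1)\le C_n-nC_1\le\Phi_m(n\ell)+o(1).
\]
\item[(iii)] If all $|G_{jk}|$, $j\ne k$, are equal and $n\eps^2\le1$, then
\[
C_n-nC_1=\Phi_m(n\ell)+O(n\eps^2+n^2\eps^4L).
\]
\end{description}
\end{Th}

\begin{Cor}\label{cor1}
For acute or obtuse pyramids with a fixed number $m$ of edges and $\xi\to0$,
\[
n^*\sim\frac{2\gamma_m}{m\,\xi^2\ln(1/|\xi|)}.
\]
For arbitrary alphabets of $m$ pure states with $\eps\to0$,
\[
\frac{\gamma_m}{m}-o(1)\le n^*\,(\ln m-C_1)\le\frac{m-1}{m}\,\gamma_m+o(1),
\]
and pyramids attain the upper bound.
\end{Cor}

This is immediate from theorem \ref{th4}. Part (iii) also describes the transition itself. For $m=2$,
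\[
\Phi_2(\lambda)=\max_{|s|\le1}\Bigl[\frac{\lambda s^2}2+h\Bigl(\frac{1+s}2\Bigr)-\ln2\Bigr]
\]
is the Curie--Weiss free energy, and it grows like $\frac34(\lambda-1)^2$ just above the threshold. For $m\ge3$ a nonuniform maximizer already exists at $\lambda=\gamma_m$, so $\Phi_m$ has a corner there. This explains why the infinitesimal perturbation behind theorem \ref{th3}(ii) is asymptotically sharp only for $m=2$.

The lower bound for $C_n$ comes from labeling the letters by $\mathbb Z_m$ and using the prior
\begin{equation}\label{soft}
P(x)=m^{1-n}\,\pi(x_1+\dots+x_n).
\end{equation}
This is a soft version of the parity check of \cite{sas}, which corresponds to a point mass $\pi$. The hard check becomes asymptotically optimal further on.

\begin{Cor}
For pyramids with fixed $m$ and $\xi\to0$, if $n\xi^2L\to\infty$ and $n\xi^2\sqrt L\to0$, then $C_n=(n-1)\ln m+o(1)$.
\end{Cor}

\begin{proof}
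By theorem \ref{th4},
\[
n\ln m-C_n=\min_\pi\Bigl[D(\pi\|U)+n\ell\Bigl(\frac{m-1}m-T(\pi)\Bigr)\Bigr]+o(1).
\]
The function $\frac{m-1}m-T(\pi)=\frac1m\sum_{j<k}\frac{4\pi_j\pi_k}{\pi_j+\pi_k}$ is continuous, and it is positive except at point masses, where $D(\pi\|U)=\ln m$. Since $n\ell\to\infty$, the minimum tends to $\ln m$.
\end{proof}

We do not determine $n^*$ for strongly acute pyramids, nor the exact constant in theorem \ref{th4}(i) when $\ell/\bar\ell$ stays away from $1$.

\section{Proofs}\label{proofs}

\subsection{The case of theorem \ref{th2}}

For $x\in[0,\infty)^m$ with mean $\bar x$, put
\[
D_m(x)=\sum_jx_j\ln x_j-m\bar x\ln\bar x,\qquad T_m(x)=\frac1m\sum_{j<k}\Delta(x_j,x_k).
\]
Both functions are homogeneous of degree one, and (\ref{main}) reads $D_m\ge\gamma_mT_m$. The function $g_m(r)$ is the ratio $D_m/T_m$ at $(1,\dots,1,r)$, so no larger constant is possible.

At this point $\bar x=1-(1-r)/m$, and $D_m$ equals $\frac{m-1}m(1-r)^2$ times the second divided difference of $x\ln x$ at $r,\bar x,1$. From $x\ln x=\int_0^\infty\bigl(\frac x{1+s}-\frac x{x+s}\bigr)ds$ we therefore get
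\[
g_m(r)=(1+r)\int_0^\infty\frac{s\,ds}{(s+r)(s+1)\bigl(s+1-\frac{1-r}m\bigr)}.
\]
Hence $g_m(r)$ strictly decreases in $m$ for $r<1$. Also $g_m(1)=1$ and $g_m'(1)=(m-2)/(6m)$. So for $m\ge3$ the infimum is less than $1$ and is attained at some $r<1$. Pinsker's inequality gives $\gamma_2=1$. It follows that $\gamma_m$ strictly decreases.

We prove the inequality by induction on $m$. For $m=2$ it is the definition of $\gamma_2$. Let $m\ge3$, and let $y=x_m$ be the smallest coordinate; by continuity we may assume $y>0$. Put $x'=(x_1,\dots,x_{m-1})$ and let $u\ge y$ be the mean of $x'$. Then
\[
D_m(x)=D_{m-1}(x')+D_m(u,\dots,u,y).
\]
We claim that
\begin{equation}\label{split}
T_m(x)\le T_{m-1}(x')+T_m(u,\dots,u,y).
\end{equation}
After multiplication by $m$, this is equivalent to
\[
\sum_{j<m}\Delta(x_j,y)-(m-1)\Delta(u,y)\le T_{m-1}(x').
\]
Since $\Delta(x,y)=x-3y+4y^2/(x+y)$, the left side equals
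\[
4y^2\Bigl[\sum_{j<m}\frac1{x_j+y}-\frac{m-1}{u+y}\Bigr]
=\frac{4y^2}{(m-1)(u+y)}\sum_{j<k<m}\frac{(x_j-x_k)^2}{(x_j+y)(x_k+y)}.
\]
Now $u+y\ge2y$, and
\[
(x_j+y)(x_k+y)-2y(x_j+x_k)=(x_j-y)(x_k-y)\ge0.
\]
This proves (\ref{split}). The induction hypothesis and the definition of $\gamma_m$ give
\[
D_m(x)\ge\gamma_{m-1}T_{m-1}(x')+\gamma_mT_m(u,\dots,u,y)\ge\gamma_mT_m(x).\qed
\]

\subsection{The case of theorem \ref{th3}(ii)}\label{pf3}

Label the letters by $\mathbb Z_m$, and let $R$ be the matrix with $a$ on the diagonal and $b$ elsewhere. In the product basis, $\Psi_x(y)=\prod_iR_{y_ix_i}\ne0$.

Let $f(x)=f_0(x_1+\dots+x_n)$, where $f_0$ is a real function on $\mathbb Z_m$ with mean $0$ and mean square $1$. The sum of $f$ over any one coordinate vanishes. Write $y^{i\to k}$ for the word $y$ with its $i$-th letter replaced by $k$, and define the real antisymmetric operator
\[
K=\sum_iK_i,\qquad(K_i\phi)(y)=\sum_k\bigl(f(y)-f(y^{i\to k})\bigr)\phi(y^{i\to k}).
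\]
We use the prior $P(x)=m^{-n}(1+\eta f(x))$, apply $e^{sK}$, and measure in the product basis. For fixed $n$ all probabilities are positive and smooth near $\eta=s=0$. We expand the information to second order.

Let $\E$ refer to the joint law at $\eta=s=0$. Under this law $Y$ is uniform, and given $Y$ the letters $X_i$ are independent with probabilities $R_{Y_ik}^2$. For all small $\eta,s$,
\begin{equation}\label{ident}
I(X;Y)=n\ln(mb^2)+v\sum_i\Pr(X_i=Y_i)+D_{\rm post}-D(P\|U^{\otimes n}),
\end{equation}
where $D_{\rm post}$ is the mean relative entropy of the perturbed posterior with respect to the unperturbed one. To second order, $D(P\|U^{\otimes n})=\eta^2/2$.

Put $f_i=f(Y^{i\to X_i})$. Since line sums of $f$ vanish, averaging over one letter $X_l$ replaces it by $Y_l$ and multiplies by $t$. Thus
\[
\E[f(X)|Y,X_i]=t^{n-1}f_i,\qquad\E[f(X)|Y]=t^nf(Y).
\]

\textit{The posterior term.} To first order, the joint law is multiplied by $1+\eta f(X)+2s\sum_ig_i$, where
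\[
g_i=\frac{(K_i\Psi_X)(Y)}{\Psi_X(Y)}=\frac{c_+f(Y)-c_-f_i}{R_{Y_iX_i}}.
\]
The $g_i$ are independent given $Y$. Summing over the value of $X_i$, we find
\[
\E[g_i|Y]=m\xi f(Y),\qquad\E g_i^2=m(c_+^2+c_-^2),\qquad\E[f_ig_i]=0.
\]
As $c_+^2+c_-^2-m\xi^2=c_-^2(2+m\xi)$, to second order
\begin{align*}
D_{\rm post}&=\tfrac12\,\E\operatorname{Var}\Bigl(\eta f(X)+2s\sum_ig_i\,\Big|\,Y\Bigr)\\
&=\tfrac12(1-t^{2n})\eta^2-2nm\xi t^n\eta s+2nmc_-^2(2+m\xi)s^2.
\end{align*}

\textit{The probability of a correct letter.} Let $\Pi$ be the projection onto the basis words with $y_i=x_i$. It commutes with $K_l$ for $l\ne i$. So $[\Pi,K]=[\Pi,K_i]$, which is symmetric, and to second order
\[
\langle\Psi_x|e^{-sK}\Pi e^{sK}|\Psi_x\rangle
=a^2+s\langle[\Pi,K_i]\Psi_x|\Psi_x\rangle+s^2\langle[\Pi,K_i]\Psi_x|K\Psi_x\rangle.
\]
The ratio $u_i=([\Pi,K_i]\Psi_X)(Y)/\Psi_X(Y)$ is
\[
u_i=\frac{mb}{a}f(Y)\quad\text{if }X_i=Y_i,\qquad u_i=-\frac ab\bigl(f(Y)-f_i\bigr)\quad\text{otherwise}.
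\]
Summing over $X_i$ again,
\[
\E[u_i|Y]=0,\qquad\E[f_iu_i]=2mab,
\]
\[
\E[u_ig_i]=m^2b^2-ma(c_++c_-)=-mc_-(2a+mb).
\]
By conditional independence, $\E[u_ig_l]=0$ for $l\ne i$. Hence, to second order,
\[
\Pr(X_i=Y_i)=a^2+2mab\,t^{n-1}\eta s-mc_-(2a+mb)s^2.
\]

Substitution into (\ref{ident}) gives
\[
I(X;Y)-nI_0=-\tfrac12t^{2n}\eta^2+2nm\,t^{n-1}\alpha\,\eta s-nm\beta s^2+O(|\eta|^3+|s|^3).
\]
For $\eta=2nm\alpha t^{-n-1}s$ the quadratic part equals $nm(2nm\alpha^2t^{-2}-\beta)s^2$. Under the hypothesis it is positive, and a small $s\ne0$ proves the claim. \qed

\subsection{The case of theorem \ref{th4}}

Throughout, $\eps$ is sufficiently small in terms of $m$. Define
\[
S(\pi)=\sum_{j<k}w_{jk}\frac{4\pi_j\pi_k}{\pi_j+\pi_k}.
\]
We first show that $S$ approximates $Q$, then construct a measurement for the prior (\ref{soft}), and finally verify the criterion of theorem \ref{th1}.

\begin{Lem}\label{pair}
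Let $L'=L-\frac12$ and $0\le c_{jk}\le\eps/2$. For $z_j\ge0$ with $\sum_jz_j^2=1$,
\[
H(z^2)\ge L'\sum_{j<k}\bigl[2c_{jk}z_jz_k-c_{jk}^2(z_j^2+z_k^2)\bigr].
\]
\end{Lem}

\begin{proof}
For $0\le z\le2^{-1/2}$ and $0\le c\le\eps/2$ we have
\begin{equation}\label{onevar}
z^2\bigl(\ln z^{-2}-\tfrac12\bigr)\ge L'(2cz-c^2).
\end{equation}
Indeed, for $z\le\eps$ the left side is at least $L'z^2$. On $[\eps,2^{-1/2}]$ the concave function $z(\ln z^{-2}-\frac12)$ is at least $\eps L'$ at both ends, hence at least $2cL'$ everywhere.

Let $z_1$ be the largest coordinate, and put $q=1-z_1^2$. Applying (\ref{onevar}) to the other coordinates gives
\[
H(z^2)\ge\frac q2+L'\sum_{j\ge2}(2c_{1j}z_j-c_{1j}^2).
\]
In the sum of the lemma, the term of a pair $(1,j)$ is at most $2c_{1j}z_j-c_{1j}^2+\eps^2q/4$. The term of any other pair is at most $\eps(z_j^2+z_k^2)/2$. The total excess is thus at most $L'm\eps q\le q/2$.
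\end{proof}

For the measurements we may take $\psi_j=Re_j$, where $R=G^{1/2}=I+\frac12(G-I)+O(\eps^2)$. Given a prior $\pi$, define the unitary matrix
\[
V(\pi)=e^{Z},\qquad Z_{kj}=\frac{G_{kj}}2\cdot\frac{\pi_k-\pi_j}{\pi_k+\pi_j}.
\]
Uniformly in $\pi$, both $R$ and $V(\pi)$ have diagonal entries $1+O(\eps^2)$ and off-diagonal entries $O(\eps)$. For $k\ne j$ and $\pi_j>0$,
\[
(V(\pi)R)_{kj}=G_{kj}\frac{\pi_k}{\pi_j+\pi_k}+O(\eps^2).
\]
To first order, these are the amplitudes of Holevo's asymptotically optimal test for nearly orthogonal states \cite{h78}. The error probability is
\begin{equation}\label{err}
\sum_j\pi_j\sum_{k\ne j}|(V(\pi)R)_{kj}|^2=S(\pi)/L+O(\eps^3).
\end{equation}

Let $d$ be the Hamming distance on words of length $n$. Comparing any posterior with the distribution proportional to $\eps^{2d(x,y)}$ gives
\begin{equation}\label{fano}
H(X|Y)\le L\,\E\,d(X,Y)+n(m-1)\eps^2.
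\end{equation}

\begin{Lem}\label{approx}
Uniformly in $\pi$, $Q(\pi)=S(\pi)+O(\eps^2)$. Moreover, $C_1=\ln m-\frac{m-1}m\bar\ell+O(\eps^2)$.
\end{Lem}

\begin{proof}
The upper bound for $Q$ follows from (\ref{err}) and (\ref{fano}) with $n=1$. For the lower bound, average lemma \ref{pair} over a decomposition of $\rho_\pi$, using
\[
\sum_yq_y|z_{y,j}z_{y,k}|\ge\sqrt{\pi_j\pi_k}\,|G_{jk}|,\qquad\sum_yq_y|z_{y,j}|^2=\pi_j.
\]
The choice $c_{jk}=|G_{jk}|\sqrt{\pi_j\pi_k}/(\pi_j+\pi_k)$ gives $Q(\pi)\ge(L'/L)S(\pi)$.

The function $S$ has Lipschitz constant $O(\eps^2L)$. By Pinsker's inequality, $\min_\pi[D(\pi\|U)+S(\pi)]=S(U)+O(\eps^4L^2)$. Finally, $S(U)=\frac{m-1}m\bar\ell$.
\end{proof}

These proofs use only that $|G_{jk}|\le\eps$ for $j\ne k$. Replacing $\eps$ by $2\eps$ changes $L$ by a constant. So lemma \ref{approx} remains true, with the same $L$, for Gram matrices whose off-diagonal entries are at most $2\eps$ in modulus.

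\begin{Lem}\label{block}
If $\theta=n\eps^2\le1$, then $C_n-nC_1\ge\Phi_m(n\bar\ell)-O(\theta+L\theta^2)$.
\end{Lem}

\begin{proof}
For $n=1$ we have $\Phi_m(\bar\ell)=0$, so let $n\ge2$. Under the prior (\ref{soft}), $H(X)=n\ln m-D(\pi\|U)$ and $X_{\setminus i}$ is uniform. If the letters of $X_{\setminus i}$ have sum $s$, then $X_i$ has the distribution $\pi^{(s)}=\pi(\cdot+s)$.

Put $V_s=V(\pi^{(s)})$. Let $W_i$ be the controlled unitary that applies $V_s$ to the $i$-th factor when the basis labels of the other factors have sum $s$. We apply $W=W_n\cdots W_1$ and measure in the product basis. Since $W_i$ changes only the $i$-th label,
\begin{equation}\label{path}
\langle y|W|\Psi_x\rangle=\sum_z\prod_i(V_{s_i})_{y_iz_i}R_{z_ix_i},\qquad s_i=\sum_{l<i}y_l+\sum_{l>i}z_l.
\end{equation}
Whatever the value of $s_i$, the $i$-th factor in (\ref{path}) is
\[
\begin{cases}
1+O(\eps^2),&y_i=x_i=z_i,\\
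O(\eps^2),&y_i=x_i\ne z_i,\\
O(\eps),&y_i\ne x_i.
\end{cases}
\]
Hence $|\langle y|W|\Psi_x\rangle|\le(1+c\eps^2)^n(c\eps)^{d(x,y)}$ for some $c=c(m)$. The outcomes at distance at least $2$ contribute to $\E\,d(X,Y)$ at most
\[
e^{2c}\sum_{k\ge2}k\,\frac{(mc^2\theta)^k}{k!}=O(\theta^2).
\]

Now let $y$ differ from $x$ only at the position $i$, and put $s=\sum_{l\ne i}x_l$. In the terms of (\ref{path}) with $z_l=x_l$ for all $l\ne i$, we have $s_i=s$, and the other $n-1$ factors have product $1+O(\theta)$. The moduli of the remaining terms sum to $O(\eps\theta)$. Thus
\[
\langle y|W|\Psi_x\rangle=(V_sR)_{y_ix_i}+O(\eps\theta).
\]
We square, sum over $i$ and $y_i$, and average over $x$. By (\ref{err}) and (\ref{fano}),
\[
H(X|Y)\le\frac nm\sum_sS(\pi^{(s)})+O(\theta+L\theta^2).
\]

The mean of $w_{jk}$ over pairs is $\bar\ell/m$. So the mean of $S$ over all permutations of $\pi$ is $\bar\ell\bigl(\frac{m-1}m-T(\pi)\bigr)$. Replace $\pi$ by a permutation for which $\frac1m\sum_sS(\pi^{(s)})$ does not exceed this mean. Then
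\[
C_n\ge n\Bigl(\ln m-\frac{m-1}m\bar\ell\Bigr)+n\bar\ell\,T(\pi)-D(\pi\|U)-O(\theta+L\theta^2).
\]
It remains to maximize over $\pi$ and to use lemma \ref{approx}.
\end{proof}

\begin{proof}[Proof of theorem \ref{th4}]
Lemma \ref{block} gives the lower bounds in (ii) and (iii). Applied with $n=\lceil\lambda/\bar\ell\rceil$ for a fixed $\lambda>\gamma_m$, it gives the upper bound in (i), because then $\theta=O(1/L)$.

In case (iii), $S=\ell\bigl(\frac{m-1}m-T\bigr)$. The upper bound there follows from (\ref{single}) with $\sigma=U$ and lemma \ref{approx}.

It remains to prove the upper bound in (ii) and the lower bound in (i). The latter asserts an exact equality $C_n=nC_1$, so an additive error is not enough near the optimal prior. Put $\kappa=\eps^2L$ and $\delta=L^{-1/2}$, so that $\eps^2=\kappa\delta^2$ and $\ell\ge\kappa/2$.

\textit{Step 1: the optimal prior.} Let $\sigma$ maximize $A$. Then $D(\sigma\|U)\le\ln m-C_1=O(\kappa)$, so $|\sigma-U|^2=O(\kappa)$ and $\sigma>0$.

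The concave function $Q$ has an affine majorant $Q_0$ on the simplex with $Q_0(\sigma)=Q(\sigma)$. Any smooth minorant of $Q$ that touches it at $\sigma$ must have $Q_0$ as its tangent. One such minorant is $H(\pi)-C_1$, so $Q_0(\pi)=-\sum_j\pi_j\ln\sigma_j-C_1$. Therefore
\[
\Gamma(\pi):=Q_0(\pi)-Q(\pi)=A(\pi)+D(\pi\|\sigma)-C_1
\]
is nonnegative and vanishes at $\sigma$. By (\ref{single}),
\begin{equation}\label{gam}
C_n-nC_1\le\max_\pi\bigl[n\Gamma(\pi)-D(\pi\|\sigma)\bigr].
\end{equation}

\textit{Step 2: a uniform estimate.} Let $T_w(\pi)=\sum_{j<k}w_{jk}\Delta(\pi_j,\pi_k)$. The function $S+T_w$ is linear. By lemma \ref{approx},
\[
\Gamma=T_w+J+O(\kappa\delta^2)
\]
with $J$ affine. At $\sigma$ and at the points $\sigma\pm\delta(e_j-\sigma)$ of the simplex we have $T_w=O(\kappa\delta^2)$. So $\Gamma(\sigma)=0$ gives $J(\sigma)=O(\kappa\delta^2)$, and $\Gamma\ge0$ at the other points gives $J(e_j)=O(\kappa\delta)$. Hence $\Gamma=T_w+o(\kappa)$ uniformly.

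For real $f_j$, the definition of $\ell$ gives
\[
\sum_{j<k}w_{jk}(f_j-f_k)^2\le\frac\ell m\sum_{j<k}(f_j-f_k)^2.
\]
Since $\Delta(x,y)=2\int_0^\infty(xe^{-sx}-ye^{-sy})^2ds$, it follows that $T_w\le\ell T$. Thus
\begin{equation}\label{glob}
\Gamma(\pi)\le\ell\,T(\pi)+o(\kappa).
\end{equation}
Also $D(\pi\|\sigma)=D(\pi\|U)+o(1)$ uniformly. With (\ref{gam}), this proves the upper bound in (ii).

\textit{Step 3: an estimate near $\sigma$.} The matrix $\rho_\sigma$ is positive definite. Hence the convex function $\hat H$ has a supporting operator there: $\hat H(\rho)\ge\operatorname{Tr}\Lambda\rho$ for all density matrices $\rho$, with equality at $\rho_\sigma$. This is the operator $\Lambda_0$ of the optimality criterion \cite[theorem 1]{hu}.

Put $x_j=\pi_j/\sigma_j$ and $\nu_{jk}=\sqrt{\sigma_j\sigma_k}\operatorname{Re}(\Lambda_{kj}G_{jk})$. Then $\operatorname{Tr}\Lambda\rho_\pi$ is a linear function of $\pi$ minus $\sum_{j<k}\nu_{jk}(\sqrt{x_j}-\sqrt{x_k})^2$. It is a smooth minorant of $Q$ touching at $\sigma$, so by step 1 the linear function is $Q_0$. Therefore
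\[
\Gamma(\pi)\le\sum_{j<k}\nu_{jk}(\sqrt{x_j}-\sqrt{x_k})^2.
\]

To bound $\nu_{jk}$, multiply $G_{jk}$ and $G_{kj}$ by $1+\delta$. The result is again a Gram matrix. The supporting inequality and lemma \ref{approx}, applied to both Gram matrices, give
\[
2\delta\,\nu_{jk}\le(2\delta+\delta^2)\,w_{jk}\frac{4\sigma_j\sigma_k}{\sigma_j+\sigma_k}+O(\kappa\delta^2).
\]
Thus $\nu_{jk}\le\frac2mw_{jk}+o(\kappa)$, and
\begin{equation}\label{loc}
\Gamma(\pi)\le(1+o(1))\,\frac{2\ell}m\sum_j(\sqrt{x_j}-1)^2.
\end{equation}

\textit{Step 4: conclusion.} Fix $\eta>0$. We have $D(\pi\|\sigma)=\sum_j\sigma_j(x_j\ln x_j-x_j+1)$, and $x\ln x-x+1\sim2(\sqrt x-1)^2$ as $x\to1$. By (\ref{loc}) there is an $r>0$ such that, for small $\eps$,
\[
\Gamma(\pi)\le(1+\eta)\,\ell\,D(\pi\|\sigma)\quad\text{whenever }\max_j|x_j-1|\le r.
\]
For all other $\pi$, $D(\pi\|\sigma)$ is bounded below by a positive constant depending only on $r$ and $m$. For these, (\ref{glob}) and theorem \ref{th2} give
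\[
\Gamma(\pi)\le\frac{\ell}{\gamma_m}D(\pi\|U)+o(\kappa)=(1+o(1))\frac\ell{\gamma_m}D(\pi\|\sigma).
\]
Since $\gamma_m\le1$, for small $\eps$ we obtain $\Gamma(\pi)\le(1+\eta)(\ell/\gamma_m)D(\pi\|\sigma)$ for every $\pi$. By (\ref{gam}), $C_n=nC_1$ whenever $n\ell\le\gamma_m/(1+\eta)$. This is the lower bound in (i).
\end{proof}

\end{document}
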